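# Square-Root Sampling Is Optimal in High Dimension, Even with $n^{2-\delta}$ Free Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The accelerated coordinate descent method of Allen-Zhu, Qu, Richtárik and Yuan reaches relative error $\varepsilon$ after $O(\sum_i\sqrt{L_i/\sigma}\,\log\frac1\varepsilon)$ visits to coordinates, and it extracts one number per visit. On a quadratic, a visit exposes a whole row of the Hessian, so one may hope to save visits by extracting more.

We show that this is impossible in high dimension. We let a randomized method choose coordinates adaptively, keep $n^{1-\delta}$ rows open at a time, and take $n^{2-\delta}$ exact linear measurements of open rows free of charge. It still needs $\Omega(\sum_i\sqrt{L_i/\sigma}\,\log\frac1\varepsilon)$ visits. This holds whenever all ratios $L_i/\sigma$ lie between an absolute constant and $n^\gamma$, and $n^{-\gamma}\le\varepsilon\le\frac12$, where $\gamma>0$ depends only on $\delta$. Neither exponent can be raised: with $n$ open rows, or with $n^2$ measurements, $n$ visits suffice. In the same range, any optimal sampling distribution must dominate square-root sampling, up to a constant, on all but a vanishing fraction of the coordinates.

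# 1 Introduction

Coordinate methods are attractive because each step touches only a small part of the data. Fetching or generating that part, such as a row of a kernel matrix, is often the main cost of the step. It is therefore natural to ask how many times coordinates must be visited, regardless of how much work is done during each visit.

We study this question for the problem

$$\min_{x\in\mathbb R^n}\Big\{f(x)\stackrel{\rm def}{=}\tfrac12x^THx-\langle b,x\rangle\Big\},\qquad H\succeq\sigma I,\quad H_{ii}\le L_i. \tag{1.1}$$

Here $L_i\ge\sigma>0$ are the coordinate smoothness and strong convexity parameters. They are known, as is $b$. A method is *$\varepsilon$-accurate* if its output $\hat x$ satisfies $\mathbb E f(\hat x)-f(x^*)\le\varepsilon(f(0)-f(x^*))$ on every instance of (1.1).

Allen-Zhu, Qu, Richtárik and Yuan [1] sample coordinate $i$ with probability proportional to $\sqrt{L_i}$ (see also [16]). Their method `NU_ACDM` is $\varepsilon$-accurate after $O(\sum_i\sqrt{L_i/\sigma}\log\frac1\varepsilon)$ iterations. This improved the bound $O(\sqrt{n\sum_iL_i/\sigma}\log\frac1\varepsilon)$ of Lee and Sidford's `ACDM` [14].

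**Counting Numbers vs. Counting Visits.** To compute $\nabla_if(x)$, one reads the $n$ entries of row $i$ and keeps a single inner product. Many practical variants keep much more. They evaluate several points at once, solve block subproblems exactly, or build preconditioners from the rows they see. A lower bound on the number of scalar queries says little about the visits these variants need. We use the following model instead.

**Definition 1.1.** An *$(s,M)$-method* maintains a set of at most $s$ open coordinates, initially empty. It may

- *visit* a coordinate, which opens it, at unit cost;
- close a coordinate, at no cost;
- *measure* $\langle Z,H\rangle$ for any matrix $Z$ that vanishes outside the open rows, at no cost, at most $M$ times in total.

All choices may be randomized and may depend on all earlier answers. Answers are exact real numbers. Memory and computation are unlimited, and the output is arbitrary.

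For example, $T$ iterations of `NU_ACDM` form a $(1,T)$-method with $T$ visits.

| Paper | Methods covered | Resulting lower bound on visits |
|---|---|---|
| Lee and Sidford [14] | span methods, random coordinates, one derivative per visit | $n\sqrt\kappa\log\frac1\varepsilon$ |
| Hannah, Feng and Yin [11] | span methods, random blocks of large dimension, one block gradient per visit | $\sum_i\sqrt{L_i/\sigma}\log\frac1\varepsilon$ |
| Matrix-vector bounds [8, 17] | adaptive, a whole row per visit | $\sqrt\kappa\log\frac1\varepsilon$ |
| Dorn et al. [9] | adaptive, $q$ derivatives per visit, $\kappa\le n^2$ | $n\sqrt\kappa/q$ |
| this paper | adaptive, $n^{2-\delta}$ linear measurements, range (1.2) | $\sum_i\sqrt{L_i/\sigma}\log\frac1\varepsilon$ |

Table 1: Lower bounds for coordinate methods. Entries with $\kappa$ refer to $L_1=\dots=L_n=\kappa\sigma$.

## 1.1 The Euclidean Norm Case

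**Theorem 1.2.** *There are absolute constants $c,C>0$ with the following property. Let $\delta\in(0,\frac12]$, let $\gamma=\delta/(8C)$, and let $n$ be sufficiently large in terms of $\delta$. Suppose*

$$C\le L_i/\sigma\le n^\gamma\ \text{ for all } i,\qquad n^{-\gamma}\le\varepsilon\le\tfrac12. \tag{1.2}$$

*Then every $\varepsilon$-accurate $(n^{1-\delta},n^{2-\delta})$-method makes, on some instance of (1.1), an expected number of visits at least*

$$c\sum_{i=1}^n\sqrt{L_i/\sigma}\,\log\frac1\varepsilon .$$

`NU_ACDM` matches this bound with one open coordinate and one measurement per visit. The theorem fails for $s=n$, since `NU_ACDM` can then open every row once and leave it open. It also fails for $M=n^2$, since one sweep then recovers $H$.

The proof applies to each large group of coordinates separately, so it also constrains the sampling distribution.

**Corollary 1.3.** *In the setting of Theorem 1.2, suppose an $\varepsilon$-accurate $(n^{1-\delta},n^{2-\delta})$-method makes $T$ visits, each drawn from a distribution $p$ that does not depend on the instance. Then $Tp_i\ge c\sqrt{L_i/\sigma}\log\frac1\varepsilon$ for all but at most $n^{1-\delta/5}$ coordinates.*

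If $T$ has the optimal order, this says that $p_i=\Omega(\sqrt{L_i}/\sum_j\sqrt{L_j})$ for almost all $i$.

In particular, the gain of `NU_ACDM` over `ACDM` cannot be obtained by changing the updates alone. Let $\kappa=n^\gamma$. Give $\lceil n/\sqrt\kappa\rceil$ coordinates the ratio $L_i/\sigma=\kappa$, equally many the ratio $\sqrt\kappa$, and the rest the ratio $C$. Then `NU_ACDM` uses $O(n\log\frac1\varepsilon)$ visits. `ACDM` samples proportionally to $\max\{L_i,\frac1n\sum_jL_j\}$, so it gives each coordinate of the middle group probability $\Theta(1/n)$. With that distribution, every method covered by the corollary needs $\Omega(n\kappa^{1/4}\log\frac1\varepsilon)$ visits, which is the `ACDM` bound.

## 1.2 The $\mathsf L_\beta$-Norm Case

The guarantees of [1] extend to the norms $\|x\|^2_{\mathsf L_\beta}=\sum_iL_i^\beta x_i^2$ for $\beta\in[0,1]$. They are stated in terms of $S_\alpha=\sum_iL_i^\alpha$.

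The substitution $x_i\mapsto L_i^{\beta/2}x_i$ preserves Definition 1.1. It makes the norm Euclidean and replaces $L_i$ with $L_i^{1-\beta}$. Hence, for objectives that are $\sigma_\beta$-strongly convex in the $\mathsf L_\beta$ norm, Theorem 1.2 gives the matching lower bound

$$\Omega\Big(\frac{S_{(1-\beta)/2}}{\sqrt{\sigma_\beta}}\log\frac1\varepsilon\Big)$$

whenever (1.2) holds with $L_i^{1-\beta}/\sigma_\beta$ in place of $L_i/\sigma$. Section 6 treats the non-strongly convex case.

**Remark 1.4.** Our constant $C$ is large and we have not optimized it, so the results are asymptotic in $n$. The model allows only linear measurements, so it is not a model of arbitrary computation with few bits of memory. Also, a method that records an entire row at every visit exhausts its budget after about $n^{1-\delta}$ visits.

# 2 Applications

Throughout this section, $n$ is large and the parameters satisfy (1.2).

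**Block Newton Steps and Greedy Blocks.** Suppose each iteration adaptively selects $s\le n^{1-2\delta}$ coordinates and obtains their gradient and their $s\times s$ Hessian block. This is enough to minimize exactly over the block. Such a method needs

$$\Omega\Big(\frac1s\sum_i\sqrt{L_i/\sigma}\,\log\frac1\varepsilon\Big)$$

iterations. Indeed, a faster method would make at most $n^{1+\gamma}$ visits and at most $2sn^{1+\gamma}\le n^{2-\delta}/2$ measurements, contradicting Theorem 1.2.

If also $s\ge n^{2\delta}$, then updating the *full* gradient after every block step takes at most $n^{2+\gamma}/s\le n^{2-\delta}/2$ further measurements. So the bound holds even when blocks are chosen greedily from the full gradient. In these ranges, the worst-case speed-up from blocks is at most linear in their size.

**Ridge Regression.** For examples $a_1,\dots,a_n$ forming the rows of $A$, the dual of ridge regression has Hessian $H=\frac1nI+\frac1{\lambda n^2}AA^T$. With $n$ features, every $H\succeq\frac1nI$ arises in this way. A visit now makes one row of the kernel matrix $AA^T$ available. Among $(n^{1-\delta},n^{2-\delta})$-methods for the dual, `NU_ACDM` therefore requests the optimal number of kernel rows, up to a constant.

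**Solving Linear Systems.** For an invertible system $Ax=b$, set $H=AA^T$ and $x=A^Ty$. Then $\|x-x^*\|^2=2(f(y)-f(y^*))$, and every positive definite $H$ arises. Since $\|A\|_{2,1}\|A^{-1}\|_2\le\sum_i\sqrt{L_i/\sigma}$, the Kaczmarz bound $O(\|A\|_{2,1}\|A^{-1}\|_2\log\frac1\varepsilon)$ of [1] is tight for $(n^{1-\delta},n^{2-\delta})$-methods that access $AA^T$ and output $y$.

# 3 Other Related Work

The coordinate lower bounds of [11, 14] assume that iterates stay in the span of the observed gradients. Arjevani and Shamir [2] instead assume oblivious linear updates. Both assumptions exclude much of what Definition 1.1 allows.

For unrestricted randomized methods on quadratics, the number of full matrix-vector products is well understood [4, 8, 17, 18]. The result closest to ours is due to Dorn et al. [9]. They prove that $\Omega(n\min\{n,\sqrt\kappa\})$ exact function values are necessary, and a partial derivative of a quadratic costs two values. Their range of $\kappa$ is much wider than ours. However, their bound counts scalars, so it falls below one sweep once a visit returns more than $\sqrt\kappa$ of them. Kacham and Woodruff [12] allow nearly quadratically many linear measurements, and bound the number of adaptive rounds needed for low-rank recovery. In our model adaptivity is free.

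Several of our ingredients have precedents. Hiding a spike in a Wigner matrix and tracking the growth of its overlap with the queries is due to Simchowitz, El Alaoui and Recht [19]. Simchowitz [18] applied this idea to quadratic minimization. We use a chain of spikes, in the spirit of Nesterov's tridiagonal example [15] and of spatial coupling [3]. Our recursion resembles the state evolution that limits general first-order methods [5]. Lemma 5.4 is an approximate, matrix-valued version of the classical convex comparison between a martingale and a Gaussian (see [10]), and its proof is a Lindeberg replacement. We pass from high to constant accuracy by iterative refinement, as in [8].

# 4 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_1$ for the trace norm. For symmetric $Y$, the matrix $Y_+$ is its positive part. Recall that $\operatorname{tr}Y_+=\max_{0\preceq Q\preceq I}\operatorname{tr}QY$, so $\operatorname{tr}Y_+$ is convex and monotone in $Y$. Projectors are orthogonal, and algorithms are given by Borel maps.

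Let $\mathcal E=\mathbb R^{\binom n2}$, with coordinates indexed by unordered pairs of distinct indices. For $X\in\mathcal E$, let $\operatorname{mat}(X)$ be the corresponding symmetric matrix with zero diagonal.

**Definition 4.1.** For $u,w\in\mathbb R^n$, define $u\vee w\in\mathcal E$ by $(u\vee w)_{\{a,a'\}}=u_aw_{a'}+u_{a'}w_a$. Let $B_w$ be the linear map $u\mapsto u\vee w$. For a subspace $\mathcal S\subseteq\mathcal E$ with projector $P$, define the symmetric $n\times n$ matrix $\Phi_{\mathcal S}$ by

$$w^T\Phi_{\mathcal S}\,w=\tfrac1n\|PB_w\|_F^2 .$$

Informally, $w^T\Phi_{\mathcal S}w$ is the fraction of the product $Hw$ revealed by the measurements in $\mathcal S$.

Expanding the square gives $\|u\vee w\|^2=\|u\|^2\|w\|^2+\langle u,w\rangle^2-2\sum_au_a^2w_a^2$. Also, the vectors $\mathbf e_a\vee\mathbf e_{a'}$ with $a<a'$ form the standard basis of $\mathcal E$, and $\mathbf e_a\vee\mathbf e_a=0$. It follows that

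$$B_w^TB_w\preceq\|w\|^2I+ww^T,\qquad 0\preceq\Phi_{\mathcal S}\preceq I,\qquad \operatorname{tr}\Phi_{\mathcal S}=\tfrac2n\dim\mathcal S. \tag{4.1}$$

Finally, $\Phi_{\mathcal S}\preceq\Phi_{\mathcal S'}$ whenever $\mathcal S\subseteq\mathcal S'$.

# 5 The Lower Bound in the Strongly Convex Case

We prove a more flexible statement, which counts the visits to prescribed groups of coordinates.

**Theorem 5.1.** *There are absolute constants $c_1,C>0$ with the following property. Let $I_1,\dots,I_m\subseteq[n]$ be disjoint sets of size $k$. Let $C\le\kappa_g\le\min_{i\in I_g}L_i/\sigma$ for each $g$, and put $\kappa=\max_g\kappa_g$. Suppose $\varepsilon\in(0,\frac12]$, $s,M\ge1$, and*

$$k\ge400s,\qquad k\ge(\kappa/\varepsilon)^C\sqrt M .$$

*Then every $\varepsilon$-accurate $(s,M)$-method makes, on some instance of (1.1), at least $c_1k\sum_g\sqrt{\kappa_g}\log\frac1\varepsilon$ visits to $\bigcup_gI_g$ in expectation.*

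To deduce Theorem 1.2, sort the parameters so that $L_1\ge\dots\ge L_n$, and take $k=\lceil n^{1-\delta/4}\rceil$. Both conditions on $k$ then follow from (1.2). For $g\le n/k$, let $I_g=\{(g-1)k+1,\dots,gk\}$ and $\kappa_g=L_{gk}/\sigma$. Then $k\sum_g\sqrt{\kappa_g}\ge\sum_{i>k}\sqrt{L_i/\sigma}$. This is at least half of the full sum, because the first $k$ terms contribute at most $kn^{\gamma/2}\le n-k$.

To deduce Corollary 1.3, take $c\le c_1/2$. Split the coordinates into $O(\log n)$ classes, within each of which $L_i$ varies by a factor of at most 4. If some class contained $k$ coordinates violating the conclusion, they would contradict Theorem 5.1 with $m=1$. So there are only $O(k\log n)\le n^{1-\delta/5}$ violations.

## 5.1 Proof Outline

We first construct the instance for a single group. In Definition 5.3 and the lemmas below, $n$ denotes the size of that group. Fix $\phi\in(0,\frac1{100}]$ and an integer $\ell$ with $e^{\phi\ell}\ge\phi^{-12}$. Put

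$$D=\frac{e^{\phi\ell}}{\phi},\qquad R=\Big\lfloor\frac{\ell}{40\phi}\Big\rfloor,\qquad\text{and assume}\qquad n\ge D^{C_0}\sqrt M, \tag{5.1}$$

where $C_0\ge140$ is a sufficiently large absolute constant. Note that $\ell\le D$, $1/\phi\le D$ and $R\le D^2$.

Draw $u_0,\dots,u_\ell\in\mathbb R^n$ and $W\in\mathcal E$ with independent $N(0,1/n)$ entries. Define

$$X=W+\frac12\sum_{j=0}^{\ell-1}u_j\vee u_{j+1},\qquad \theta=\cosh\phi+\frac1{\cosh\phi},\qquad H=\theta I-\operatorname{mat}(X),\qquad b=u_0 .$$

The diagonal of $H$ is the known constant $\theta\le3$, so measuring $H$ is the same as measuring $X$. Our first lemma says that the solution is correlated with the far end of the chain.

**Lemma 5.2.** *With probability at least $0.9$,*

$$H\succeq\frac{\phi^4}{20}I,\qquad \|u_j\|^2\le2\ \text{ for all } j,\qquad \langle u_\ell,H^{-1}b\rangle\ge\frac2D. \tag{5.2}$$

A run of $n/400$ visits touches only a small fraction of the rows. The next definition records all that we use about such a run.

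**Definition 5.3.** An *epoch algorithm* receives $b$ and works in $R$ epochs. At the start of each epoch it fixes a family of at most $e^{n/25}$ subspaces of $\mathcal E$, each of dimension at most $n^2/200$. It then makes $M$ adaptive measurements $\langle z,X\rangle$. The only constraint is that, when the epoch ends, some member of the family contains all $M$ vectors $z$.

Fix the random seed of such an algorithm. Let $\mathcal S_t$ be the span of its first $t$ measurement vectors, let $P_t$ be the projector onto $\mathcal S_t$, and write $\Phi_t=\Phi_{\mathcal S_t}$. Epoch $r$ consists of the times $(r-1)M<t\le rM$.

For $j\in[\ell]$, let $\mathcal F^j_t$ be generated by the first $t$ answers and by *all $u_i$ with $i\ne j$*. Set $u_{\ell+1}=0$ and $w_j=\frac12(u_{j-1}+u_{j+1})$. Given $\mathcal F_0^j$, the vector $X$ equals $W+B_{w_j}u_j$ plus a known term. So every answer is an affine function of the Gaussian vector $(W,u_j)$, with coefficients determined by the past.

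Successive Gaussian conditioning now shows that, given $\mathcal F^j_t$,

$$u_j\sim N\Big(\bar u_j(t),\ \frac{I-E_j(t)}n\Big),\qquad E_j(t)=I-\big(I+B_{w_j}^TP_tB_{w_j}\big)^{-1}\preceq B_{w_j}^TP_tB_{w_j}. \tag{5.3}$$

We have $0\preceq E_j(t)\preceq I$, and $E_j(t)-E_j(t-1)=v_tv_t^T$ for an $\mathcal F^j_{t-1}$-measurable vector $v_t$. Given $\mathcal F^j_{t-1}$, the increment $\bar u_j(t)-\bar u_j(t-1)$ has law $N(0,v_tv_t^T/n)$.

We write $\nu_j(t)=\frac1n\operatorname{tr}E_j(t)$ for the fraction of the variance of $u_j$ explained so far. We also set $\bar u_0(t)=u_0$ and $\bar u_{\ell+1}(t)=0$.

The main difficulty is that the algorithm chooses its subspace while it is learning. It could try to steer that subspace toward whatever it has just learned. To prevent this, we compare its new knowledge with a Gaussian vector. The comparison must tolerate a few exceptional directions, and these are chosen adaptively too.

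**Lemma 5.4.** *Let $\Delta_0=0,\Delta_1,\dots,\Delta_M$ be an adapted process in $\mathbb R^n$. Suppose its $t$-th increment is conditionally $N(0,v_tv_t^T/n)$, where $v_t$ is predictable. Let $\Theta_t=\sum_{t'\le t}v_{t'}v_{t'}^T$, let $\Gamma\succeq0$ be fixed, and let $\zeta>0$. Suppose that almost surely $\Theta_M\preceq I$ and $\operatorname{tr}(\Theta_M-\Gamma)_+\le\zeta n$. Then every convex 1-Lipschitz function $F$ satisfies*

$$\mathbb EF(\Delta_M)\le\mathbb EF(Z)+3\zeta^{1/8},\qquad Z\sim N(0,\Gamma/n).$$

Consequently, if the level of knowledge rises from $\lambda$ to $\lambda'$ during an epoch, then no projector in a small family fixed in advance captures much more than a quarter of the rise.

**Lemma 5.5.** *Fix $j\in[\ell]$ and an epoch $r$, and put $t_0=(r-1)M$. Fix $\zeta\in(0,1]$ and $0\le\lambda\le\lambda'\le\zeta n$. Let $\mathcal Q$ be an $\mathcal F^j_{t_0}$-measurable family of at most $e^{n/25}$ projectors on $\mathbb R^n$, each of rank at most $n/25$. With probability at least $1-6\zeta^{1/16}$, the following holds for all $t$ in the epoch. If*

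$$\|\bar u_j(t_0)\|^2\le\nu_j(t_0)+\zeta,\qquad \operatorname{tr}(E_j(t_0)-\lambda I)_+\le\zeta n,\qquad \operatorname{tr}(E_j(t)-\lambda'I)_+\le\zeta n, \tag{5.4}$$

*then*

$$\max_{Q\in\mathcal Q}\|Q\bar u_j(t)\|\le\sqrt{\tfrac34\lambda+\tfrac14\lambda'}+\zeta^{1/16}.$$

By (5.3), knowledge of $u_j$ is controlled by the average knowledge of its two neighbors. Lemma 5.5 adds a delay to this relation. As a result, knowledge moves along the chain no faster than a diffusion whose unit of time is one epoch.

**Lemma 5.6.** *Let $\mu_j(r)=2\exp(-4\phi j+40\phi^2r)$. With probability at least $0.95$,*

$$\|\bar u_j(rM)\|^2\le\mu_j(r)+D^{-64}\qquad\text{for all } j\in[\ell] \text{ and } r\le R.$$

After $R$ epochs, too little is known about $u_\ell$ to reproduce the correlation in (5.2).

**Lemma 5.7.** *Conditioned on (5.2), the output of any epoch algorithm satisfies $\|\hat x-H^{-1}b\|\le\frac1{2D}$ with probability at most $\frac12$.*

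We now derive Theorem 5.1 from this lemma. Put $K=\kappa/\varepsilon$.

**The instance.** For group $g$, take $\phi_g=(60/\kappa_g)^{1/4}$ and $\ell_g=\lceil3\phi_g^{-1}\log K\rceil$. For large $C$ these choices are admissible. The corresponding parameters in (5.1) satisfy

$$D_g\le K^4,\qquad N_g\stackrel{\rm def}{=}R_g\lfloor k/400\rfloor=\Theta(k\sqrt{\kappa_g}\log K).$$

Draw independent pairs $(H^g,b^g)$ in dimension $k$, each conditioned on (5.2). Multiply both $H^g$ and $b^g$ by $\sigma\kappa_g/3$, and place them on $I_g$. Complete $H$ block-diagonally with $\sigma I$, and complete $b$ with zeros.

The result is an instance of (1.1). Its minimizer restricted to $I_g$ is $(H^g)^{-1}b^g$, and $f(0)-f(x^*)\le m\sigma\kappa^2/9$.

**Refinement.** Let $V$ be the supremum, over all instances, of the expected number of visits that the given method makes to $\bigcup_gI_g$. Run the method $q=\lceil12\log K/\log\frac1\varepsilon\rceil$ times, each time on the residual of the current point, and add up the outputs. Computing a residual takes one visit and one measurement per coordinate of $\bigcup_gI_g$.

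Let $V_g$ be the total number of visits to $I_g$, and let $\hat x$ be the final point. Since $\varepsilon^q\le K^{-12}$,

$$\sum_g\mathbb EV_g\le q(V+mk),\qquad \mathbb E\|\hat x-x^*\|^2\le\frac m{4K^{10}}. \tag{5.5}$$

**One group.** Fix $g$, and regard the other groups as internal randomness. At most $M'=q(M+k)$ measurements involve $H^g$. For large $C$ we have $k\ge D_g^{C_0}\sqrt{M'}$, as (5.1) requires.

Divide the run into epochs of $\lfloor k/400\rfloor$ visits to $I_g$. Abort it if it attempts more than $N_g$ such visits, and pad with zero measurements where necessary. Since $s\le k/400$, all rows of $H^g$ that are open during one epoch lie in some set $J$ of size $\lfloor k/200\rfloor$. The pairs meeting $J$ span a subspace of dimension at most $k^2/200$. The number of sets $J$ is at most $(200e)^{k/200}\le e^{k/25}$.

We have therefore obtained an epoch algorithm. Lemma 5.7 and Markov's inequality give

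$$\frac{\mathbb EV_g}{N_g}+4K^8\,\mathbb E\|\hat x_{I_g}-x^*_{I_g}\|^2\ge\frac12 .$$

**Summing over groups.** Multiply this inequality by $N_g$ and sum over $g$. Using (5.5) and $\max_gN_g\le K\min_gN_g$, we get

$$q(V+mk)\ge\frac12\sum_gN_g-\frac{m\max_gN_g}{K^2}\ge\frac14\sum_gN_g .$$

Since $q\le13\log K/\log\frac1\varepsilon$, it follows that $V\ge\Omega(k\sum_g\sqrt{\kappa_g}\log\frac1\varepsilon)-mk$. The last term is absorbed because $\kappa_g\ge C$. This proves Theorem 5.1.

## 5.2 Proofs of the Lemmas

We use one published result on random matrices. For $z>2$, let $\omega(z)\in(0,1)$ be the solution of $\omega+1/\omega=z$.

**Fact** ([7, Theorem II.11] and [13, Theorem 2.3]). *Let $W'$ be a symmetric $n\times n$ matrix with independent centered Gaussian entries, of variance $1/n$ above the diagonal and $2/n$ on it. Fix unit vectors $v,v'$ and a real $z\in[2+2n^{-1/3},3]$. If $n$ exceeds an absolute constant, then with probability at least $1-n^{-2}$,*

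$$\|W'\|\le2+n^{-1/3}\qquad\text{and}\qquad \big|v^T(zI-W')^{-1}v'-\omega(z)\langle v,v'\rangle\big|\le n^{-1/3}.$$

*Proof of Lemma 5.2.* Obtain $W'$ by adding an independent Gaussian diagonal to $\operatorname{mat}(W)$. Let $U=[u_0\cdots u_\ell]$, and let $\Lambda$ be half the adjacency matrix of the path on $\{0,\dots,\ell\}$. Then $\|\Lambda\|\le1$. Put

$$H_0=\theta I-W'-U\Lambda U^T,\qquad G(z)=U^T(zI-W')^{-1}U,\qquad \theta'=\frac{2+\theta}2 .$$

The matrix $H-H_0$ is the diagonal part of $W'+U\Lambda U^T$. Also, $\theta-2=(\cosh\phi-1)^2/\cosh\phi\ge\phi^4/5$.

Apply Gaussian tail bounds, and apply the Fact conditionally on $U$. With probability at least $0.9$, all of the following hold:

- $\|H-H_0\|\le n^{-1/3}$ and $\|W'\|<\theta'$;
- every entry of $U^TU-I$ has absolute value at most $n^{-1/3}$;
- $\|G(z)-\omega(z)I\|\le3(\ell+1)n^{-1/3}\le D^{-40}$ for $z\in\{\theta,\theta'\}$.

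Since $(1-\omega(z))^2=\omega(z)(z-2)$ and $\omega(\theta')\ge\frac13$, we have $\omega(\theta')\le1-\phi^2/6$. Thus $G(\theta')\preceq I$, which is equivalent to $UU^T\preceq\theta'I-W'$. Hence $H_0\succeq(\theta-\theta')I\succeq\frac{\phi^4}{10}I$, and so $H\succeq\frac{\phi^4}{20}I$.

Next, the identity $H_0(\theta I-W')^{-1}U=U(I-\Lambda G(\theta))$ gives

$$U^TH_0^{-1}U=(G(\theta)^{-1}-\Lambda)^{-1}.$$

Here $\omega(\theta)^{-1}=\cosh\phi$, and $(\cosh\phi)I-\Lambda\succeq\frac{\phi^2}2I$. Therefore

$$\big\|U^TH^{-1}U-((\cosh\phi)I-\Lambda)^{-1}\big\|=O\big(D^{-40}\phi^{-4}+n^{-1/3}\phi^{-8}\big)\le\frac1D .$$

Direct substitution shows that column $0$ of $((\cosh\phi)I-\Lambda)^{-1}$ has entries $2\sinh((\ell+1-j)\phi)/\sinh((\ell+2)\phi)$ for $j=0,\dots,\ell$. The last of these is at least $4\phi e^{-(\ell+2)\phi}\ge3/D$. Hence $\langle u_\ell,H^{-1}u_0\rangle\ge2/D$. $\square$

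*Proof of Lemma 5.4.* We first prove a matrix inequality. If $Y$ is symmetric and $Y'=Y+vv^T\preceq I$, then

$$\|(Y'_+)^2-(Y_+)^2\|_1\le6\|v\|\sqrt{\operatorname{tr}Y'_+-\operatorname{tr}Y_+}\,. \tag{5.6}$$

For $\tau\in[0,1]$, work in an eigenbasis of $Y(\tau)=Y+\tau vv^T$, with eigenvalues $y_a\le1$. Write $v=v^++v^-$, where $v^+$ is supported on the indices with $y_a>0$ and $v^-$ on the others.

The function $y\mapsto y_+^2$ is continuously differentiable. By the Daleckii–Krein formula [6], entry $(a,a')$ of $\frac{d}{d\tau}(Y(\tau)_+)^2$ is $v_av_{a'}$ times the divided difference of this function at $y_a,y_{a'}$. There are three cases.

- If $y_a,y_{a'}\le0$, the divided difference is zero.
- If $y_a,y_{a'}>0$, it is $y_a+y_{a'}$. This block has trace norm at most $2\|v^+\|^2$.
- If $y_a>0\ge y_{a'}$, it is $y_a^2/(y_a-y_{a'})=\int_0^\infty y_a^2e^{-xy_a}e^{xy_{a'}}dx$. So this block is an integral of rank-one matrices. Since $y_a^2e^{-xy_a}\le\min\{1,x^{-2}\}$, its trace norm is at most $2\|v^+\|\|v^-\|$. The same holds for its transpose.

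The derivative therefore has trace norm at most $6\|v\|\|v^+\|$. Moreover, $\|v^+\|^2$ is a subgradient of the convex function $\tau\mapsto\operatorname{tr}Y(\tau)_+$, so $\int_0^1\|v^+\|^2d\tau=\operatorname{tr}Y'_+-\operatorname{tr}Y_+$. Integrating over $\tau$ and applying Cauchy–Schwarz proves (5.6).

Now put $\alpha=\zeta^{1/8}$, and let $F_\alpha(x)=\min_y\{F(y)+\frac1{2\alpha}\|x-y\|^2\}$. This function is convex and $\frac1\alpha$-smooth, and $F-\frac\alpha2\le F_\alpha\le F$. For $\Sigma\succeq0$, define $\Psi(x,\Sigma)=\mathbb EF_\alpha(x+N(0,\Sigma/n))$. By convexity and then smoothness, all $\Sigma,\Sigma'\succeq0$ satisfy

$$\Psi(x,\Sigma)\le\Psi\big(x,\Sigma'+(\Sigma-\Sigma')_+\big)\le\Psi(x,\Sigma')+\frac{\|\Sigma-\Sigma'\|_1}{2\alpha n}. \tag{5.7}$$

Define the predictable matrices

$$Y_t=\Theta_t-\Gamma,\qquad \Sigma_t=\alpha^2I-Y_t+\frac{((Y_t)_+)^2}{4\alpha^2}.$$

We have $\Sigma_t\succeq0$, because $\alpha^2-y+y_+^2/(4\alpha^2)\ge0$ for every real $y$. Also, $\Sigma_0=\alpha^2I+\Gamma$.

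Given the past, the expectation of $\Psi(\Delta_t,\Sigma_t)$ is $\Psi(\Delta_{t-1},\Sigma_t+v_tv_t^T)$. By (5.6), Cauchy–Schwarz and $\sum_t\|v_t\|^2\le n$,

$$\sum_t\|\Sigma_t+v_tv_t^T-\Sigma_{t-1}\|_1=\frac1{4\alpha^2}\sum_t\big\|((Y_t)_+)^2-((Y_{t-1})_+)^2\big\|_1\le\frac{6n\sqrt\zeta}{4\alpha^2}.$$

Apply (5.7) at each step and telescope. Together with Jensen's inequality, this gives

$$\mathbb EF(\Delta_M)-\frac\alpha2\le\mathbb E\Psi(\Delta_M,\Sigma_M)\le\Psi(0,\Sigma_0)+\frac{3\alpha}4\le\mathbb EF(Z)+\alpha+\frac{3\alpha}4 .$$

The last step uses that $F$ is 1-Lipschitz. $\square$

*Proof of Lemma 5.5.* Condition on $\mathcal F^j_{t_0}$, and write $\bar u=\bar u_j(t_0)$ and $E=E_j(t_0)$. We may assume the first two conditions of (5.4).

Let $\Delta$ be the process $\bar u_j(t)-\bar u$, frozen just before the first time the third condition fails. This stopping rule is legitimate because $E_j(t)$ is predictable. Once the condition fails it fails at all later times, because $E_j(t)$ is increasing. Put

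$$\Gamma=(\lambda I-E)_++(\lambda'-\lambda)I .$$

Then $E_j(t)-E-\Gamma\preceq E_j(t)-\lambda'I$, so Lemma 5.4 applies to $\Delta$. We use it with

$$N(x)=\max_{Q\in\mathcal Q}\|Q(\bar u+x)\|,\qquad a=\sqrt{\tfrac34\lambda+\tfrac14\lambda'},\qquad F=(N-a)_+ .$$

Write $Z=Z_1+Z_2$ as a sum of independent Gaussians corresponding to the two terms of $\Gamma$. The vector $y=\bar u+Z_1$ satisfies

$$\mathbb E\|y\|^2\le\zeta+\tfrac1n\operatorname{tr}\big(E+(\lambda I-E)_+\big)=\zeta+\lambda+\tfrac1n\operatorname{tr}(E-\lambda I)_+\le\lambda+2\zeta .$$

For $Q\in\mathcal Q$, let $Q'$ be the projector onto the span of $y$ and the range of $Q$. Then

$$\|Q(y+Z_2)\|^2\le\|Q'(y+Z_2)\|^2=\|y\|^2+2\langle y,Z_2\rangle+\|Q'Z_2\|^2 .$$

The vector $Z_2$ is isotropic and independent of $y$. Since $\mathbb Ee^{\chi_d^2/4}=2^{d/2}$, the exponential-moment bound on a maximum yields

$$\mathbb E\max_{Q\in\mathcal Q}\|Q'Z_2\|^2\le(\lambda'-\lambda)\,\frac4n\Big(\frac n{25}+\frac{\log2}2\Big(\frac n{25}+1\Big)\Big)\le\frac{\lambda'-\lambda}4 .$$

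Thus $\mathbb EN(Z)^2\le a^2+2\zeta$. The Gaussian Poincaré inequality gives $\operatorname{Var}N(Z)\le\|\Gamma\|/n\le\zeta$. Hence $\mathbb EF(Z)\le3\sqrt\zeta$.

By Lemma 5.4, the expectation of $F(\Delta)$ at the end of the epoch is at most $6\zeta^{1/8}$. Since $F(\Delta)$ is a nonnegative submartingale, Doob's inequality shows that it ever exceeds $\zeta^{1/16}$ with probability at most $6\zeta^{1/16}$. $\square$

*Proof of Lemma 5.6.* Put $\zeta=D^{-64}$, $\eta=\zeta/6$ and $\rho=\cosh4\phi$. Then $\frac12(\mu_{j-1}(r)+\mu_{j+1}(r))=\rho\mu_j(r)$.

**The projectors.** Consider epoch $r$, and let $t_0=(r-1)M$. For each subspace $\mathcal V$ in its family, let $Q_{\mathcal V}$ be the spectral projector of $\Phi_{\mathcal S_{t_0}+\mathcal V}$ for the eigenvalues above $\frac13$.

We have $\dim(\mathcal S_{t_0}+\mathcal V)\le RM+n^2/200\le n^2/150$. By (4.1), the rank of $Q_{\mathcal V}$ is at most $n/25$. These projectors form a family $\mathcal Q_r$ that is determined at time $t_0$. By Definition 5.3 and the monotonicity of $\Phi$, some $Q\in\mathcal Q_r$ satisfies

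$$\Phi_t\preceq\tfrac13I+\tfrac23Q\qquad\text{for all } t \text{ in epoch } r. \tag{5.8}$$

**Three events.** We claim that, with probability at least $0.95$, the following hold for all $j\in[\ell]$, all $t\le RM$ and all $r\in[R]$:

(a) $\|\bar u_j(t)\|^2\le\nu_j(t)+\eta$, and $\|u_0\|^2\le2$.

(b) The error $\xi=u_j-\bar u_j(t)$ satisfies $\xi^T\Phi_t\xi\le\eta^2$.

(c) The implication of Lemma 5.5 holds for $\mathcal Q_r$, with $\lambda=\rho\mu_j(r-1)$ and $\lambda'=\rho\mu_j(r)$.

For (a), the process $\|\bar u_j(t)\|^2-\nu_j(t)=\mathbb E[\|u_j\|^2-1\mid\mathcal F_t^j]$ is a centered martingale of variance at most $2/n$. So (a) fails with probability at most $2(\ell+1)/(n\eta^2)$.

For (b), condition on $\mathcal F_t^j$. Then $\Phi_t$ is fixed, and $\xi$ is a centered Gaussian with covariance at most $I/n$. By (4.1),

$$\mathbb E\exp\big(\tfrac n4\xi^T\Phi_t\xi\big)\le\exp\big(\tfrac12\operatorname{tr}\Phi_t\big)\le e^{RM/n}\le e^{n\eta^2/8}.$$

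So (b) fails with probability at most $\ell RMe^{-n\eta^2/8}$.

For (c), note that $\lambda'\le D\le\zeta n$. So (c) fails with probability at most $6\ell RD^{-4}\le6/D$. By (5.1), the three failure probabilities sum to less than $0.05$.

From now on we assume (a)–(c), and the argument is deterministic.

**Replacing neighbors by their estimates.** Let $\bar w=\frac12(\bar u_{j-1}(t)+\bar u_{j+1}(t))$. By (a), $\|\bar w\|^2\le2$, and hence $\|P_tB_{\bar w}\|_F\le\sqrt{2n}$. By (b), $\|P_tB_{w_j-\bar w}\|_F\le\eta\sqrt n$. Therefore

$$\big\|B_{w_j}^TP_tB_{w_j}-B_{\bar w}^TP_tB_{\bar w}\big\|_1\le(2\sqrt2\,\eta+\eta^2)n\le3\eta n .$$

Combining this with (5.3) and (4.1), we obtain

$$\nu_j(t)\le\bar w^T\Phi_t\bar w+3\eta,\qquad \operatorname{tr}\big(E_j(t)-\|\bar w\|^2I\big)_+\le4\eta n . \tag{5.9}$$

**Induction over time.** We show that $\nu_j(t)\le\mu_j(r)$ for all $j\in[\ell]$ whenever $t\le rM$. Together with (a), this proves the lemma.

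The claim is trivial at $t=0$. Let $t$ lie in epoch $r$, and assume the claim at all earlier times. One measurement raises $\nu_j$ by at most $1/n\le\eta$. So (a) gives

$$\|\bar u_j(t)\|^2\le\mu_j(r)+2\eta\qquad\text{for } 0\le j\le\ell+1. \tag{5.10}$$

The two boundary cases hold because $\mu_0(r)\ge2$ and $\bar u_{\ell+1}=0$.

By convexity, $\|\bar w\|^2\le\rho\mu_j(r)+2\eta$. The second part of (5.9) then gives $\operatorname{tr}(E_j(t)-\rho\mu_j(r)I)_+\le6\eta n=\zeta n$. The same argument at time $t_0$ gives $\operatorname{tr}(E_j(t_0)-\rho\mu_j(r-1)I)_+\le\zeta n$. Thus all conditions of (5.4) hold.

Now use (c), together with $\|\bar u_j(t)\|\le\sqrt2$. For every $Q\in\mathcal Q_r$,

$$\|Q\bar u_j(t)\|^2\le\rho\Big(\tfrac34\mu_j(r-1)+\tfrac14\mu_j(r)\Big)+3D^{-4}.$$

This also holds trivially for $j=0$ and $j=\ell+1$. Substituting it and (5.10) into (5.8) yields

$$\bar u_j(t)^T\Phi_t\bar u_j(t)\le\frac\rho2\big(\mu_j(r-1)+\mu_j(r)\big)+\eta+2D^{-4}.$$

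Average this bound over the two neighbors of $j$. By convexity and the first part of (5.9),

$$\nu_j(t)\le\frac{\rho^2}2\big(1+e^{-40\phi^2}\big)\mu_j(r)+3D^{-4}.$$

The coefficient of $\mu_j(r)$ is at most $e^{16\phi^2}e^{-20\phi^2}\cosh(20\phi^2)\le1-3\phi^2$. Also, $3\phi^2\mu_j(r)\ge6\phi^2e^{-4\phi\ell}\ge6D^{-4}$. Hence $\nu_j(t)\le\mu_j(r)$, which completes the induction. $\square$

*Proof of Lemma 5.7.* We first work without conditioning on (5.2). The output $\hat x$ is $\mathcal F^\ell_{RM}$-measurable. By (5.3) and Chebyshev's inequality, $\langle u_\ell-\bar u_\ell(RM),\hat x\rangle\le5\|\hat x\|/\sqrt n$ with probability at least $0.95$. Also, $\mu_\ell(R)\le2e^{-3\phi\ell}$. So Lemma 5.6 shows that, with probability at least $0.9$,

$$\langle u_\ell,\hat x\rangle\le2e^{-3\phi\ell/2}\|\hat x\| . \tag{5.11}$$

Suppose that (5.2) holds and $\|\hat x-H^{-1}b\|\le\frac1{2D}$. Then $\langle u_\ell,\hat x\rangle\ge1/D$ and $\|\hat x\|\le30\phi^{-4}$. Since $e^{-\phi\ell/2}\le\phi^6$, the right side of (5.11) is at most $60\phi/D<1/D$. So (5.11) fails.

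The conditional probability in the lemma is therefore at most $0.1/0.9<\frac12$. This holds for every seed, and hence for randomized algorithms. $\square$

# 6 The Lower Bound in the Non-Strongly Convex Case

Starting from $x_0=0$, the non-strongly convex variant of `NU_ACDM` guarantees

$$\mathbb Ef(\hat x)-f(x^*)\le\varepsilon\|x^*\|^2_{\mathsf L_\beta} \tag{6.1}$$

after $O(S_{(1-\beta)/2}/\sqrt\varepsilon)$ visits [1, Theorem 6.1]. This bound is optimal in the corresponding range of parameters.

**Theorem 6.1.** *Let $C,\delta,\gamma,n$ be as in Theorem 1.2, and let $\beta\in[0,1]$. Suppose that $C\le L_i^{1-\beta}/(4\varepsilon)\le n^\gamma$ for all $i$. Consider an $(n^{1-\delta},n^{2-\delta})$-method that satisfies (6.1) on every quadratic with $H\succ0$ and $H_{ii}\le L_i$. On some such quadratic, it makes $\Omega(S_{(1-\beta)/2}/\sqrt\varepsilon)$ visits in expectation.*

*Proof.* By the rescaling of Section 1.2, we may assume $\beta=0$. Put $\sigma=4\varepsilon$. Every instance of (1.1) satisfies

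$$\varepsilon\|x^*\|^2\le\frac{2\varepsilon}\sigma\big(f(0)-f(x^*)\big)=\frac12\big(f(0)-f(x^*)\big).$$

So the method is $\frac12$-accurate for (1.1), and Theorem 1.2 applies. $\square$
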